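# THE PARITY THEOREM FOR THE COMPLEMENTARITY PROBLEM FROM A SINGLE INTEGRAL

Claude

*Autonomous unpublished manuscript*

Saigal and Simon proved that the complementarity problem for a continuously differentiable map $f:\mathbf R^n_+\to\mathbf R^n$ has an odd number of solutions, provided that every solution is non-degenerate and $f$ satisfies Karamardian's condition. We prove this theorem, under the same hypotheses, by evaluating one integral over a cube in two ways. The proof uses only calculus of several variables. We also give a short proof that non-degeneracy is generic among continuously differentiable maps.

## 1

For $x,y\in\mathbf R^n$ write $\langle x,y\rangle=\sum_i x_iy_i$. Inequalities between vectors are read coordinate by coordinate, and $\mathbf R^n_+=\{x:x\ge 0\}$. The complementarity problem for a map $f:\mathbf R^n_+\to\mathbf R^n$ asks for the points $x$ with

$$x\ge0,\qquad f(x)\ge0,\qquad \langle x,f(x)\rangle=0. \tag{1}$$

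We call these the *solutions for* $f$. The problem covers optimality conditions in mathematical programming and equilibrium conditions in games and markets; see [2].

Parity results for affine and piecewise linear maps were obtained by pivoting, by Lemke [9] and Eaves [1]. Saigal and Simon [12, Theorem 3.5] treated $C^1$ maps. They showed that the number of solutions is odd if all solutions are non-degenerate and Karamardian's condition (K) holds. (These terms are defined in Sections 2 and 3.) Their proof turns (1) into a fixed point problem and applies the fixed point index, defined by singular homology.

The customary method today is to apply the Brouwer degree to a map such as $\min(x,f(x))$; see [2]. This is brief once the degree is available. But that map is not differentiable, so one must first construct the degree, extend it to continuous maps, and prove its invariance under homotopy. Simsek, Ozdaglar and Acemoglu [13] obtain an index formula on compact regions by generalizing the Poincaré–Hopf theorem. A recent parity result of Sun [15] on the simplex again uses the fixed point index.

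In Section 2 we express non-degeneracy by one determinant and show that it is generic. In Section 3 we prove the parity theorem. That proof consists of Lemmas 2.1, 3.1 and 3.2 and one change of variables. It uses no degree or index, no homotopy, no fixed point theorem and no form of Sard's theorem.

The idea is to work with the $C^1$ map whose components are $x_if_i(x)$. This map has zeros that do not solve (1), the origin often being one. However, for $x\ge0$ its components can all be positive only where $f(x)>0$. A cutoff supported on the positive side of $0$ therefore detects the solutions and ignores the other zeros. If the cutoff is a product of functions of one variable, the resulting integrand is itself a Jacobian determinant, and its integral can be read off from the faces of a cube.

The theorems are not new, and the ingredients have a history. Counting zeros by integrating a Jacobian against a cutoff is the idea behind Heinz's construction of the degree [4]; see also Mawhin [10]. Lemma 3.2 is a classical kind of integration by parts, close to those of Lax [8] and Mawhin [11], under boundary conditions of Poincaré–Miranda type. Approaching solutions through positive values of $x_if_i(x)$ is the principle of the continuation methods of Kojima, Megiddo and Noma [6], and a similar perturbation underlies Harsanyi's oddness proof for games [3]. Our contribution is to combine these so that the count can be made directly.

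## 2

This section concerns non-degeneracy. Only its first lemma is needed for the parity theorem.

A map in $C^1(\mathbf R^n_+,\mathbf R^n)$ has derivatives that are continuous up to the boundary. We regard it as a $C^1$ map on $\mathbf R^n$ by reflecting in one variable at a time, as in [12]: for $t<0$ put $f(\dots,t,\dots)=2f(\dots,0,\dots)-f(\dots,-t,\dots)$. The values and first derivatives match at $t=0$.

For a solution $z$, let $\Delta_f(z)$ be the principal minor of $Df(z)$ on the indices $i$ with $z_i>0$. The empty minor is $1$. We call $z$ *non-degenerate* if

(i) $z+f(z)>0$;

(ii) $\Delta_f(z)\ne0$.

These are the conditions of [12, Corollary 2.6]. Define

$$H_f(x)=\big(x_1f_1(x),\dots,x_nf_n(x)\big).$$

The solutions for $f$ are the zeros of $H_f$ at which $x\ge0$ and $f(x)\ge0$.

**Lemma 2.1.** *If $f$ is $C^1$ and $z$ is a solution for $f$, then*

$$\det DH_f(z)=\Delta_f(z)\prod_{i=1}^n\big(z_i+f_i(z)\big). \tag{2}$$

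*Hence $z$ is non-degenerate if and only if $\det DH_f(z)\neq0$. In that case this determinant has the sign of $\Delta_f(z)$, and $z$ is an isolated solution.*

**Proof.** Row $i$ of $DH_f(z)$ is $z_i\nabla f_i(z)+f_i(z)e_i$, where $e_i$ is the $i$th unit vector. Since $z_if_i(z)=0$, this row is $z_i+f_i(z)$ times $\nabla f_i(z)$ if $z_i>0$, and $z_i+f_i(z)$ times $e_i$ if $z_i=0$. Removing these non-negative factors and expanding along the unit rows gives (2). If $\det DH_f(z)\ne0$, then $H_f$ is one-to-one near $z$ by the inverse function theorem, so $z$ is isolated. ∎

For genericity we need the elementary case of Sard's theorem, whose standard proof we recall (compare [14, Chapter 3]).

**Lemma 2.2.** *If $T:\mathbf R^n\to\mathbf R^n$ is $C^1$, its set of critical values $\{T(u):\det DT(u)=0\}$ has measure zero.*

**Proof.** It suffices to consider $u$ in a fixed cube. Cut the cube into $k^n$ equal subcubes. Since $DT$ is uniformly continuous there, $T$ differs on each subcube by $o(1/k)$ from its affine approximation at any point of that subcube, uniformly. If the subcube contains a critical point, its image therefore lies in a box with $n-1$ sides $O(1/k)$ and one side $o(1/k)$. The total volume of these boxes tends to $0$ as $k\to\infty$. ∎

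Give $C^1(\mathbf R^n_+,\mathbf R^n)$ and $C^1(\mathbf R^n,\mathbf R^n)$ the topology in which maps and their derivatives converge uniformly on compact sets. A set is *residual* if it contains a countable intersection of open dense sets. The next statement comprises Theorem 2.5 and Corollary 2.6 of [12].

**Theorem 2.3.** *In either space, the maps all of whose solutions are non-degenerate form a residual set. Each such map has a discrete solution set.*

**Proof.** Discreteness follows from Lemma 2.1. Let $N_k$ be the set of maps with no degenerate solution in $[0,k]^n$. By the same lemma, $f\in N_k$ exactly when

$$|\det DH_f(x)|+\sum_i|\min(x_i,f_i(x))|>0\quad\text{on }[0,k]^n.$$

So $N_k$ is open. To prove it dense, we show that for each $f$ and almost every $q\in\mathbf R^n$, the map $f-q$ has no degenerate solution.

For $A\subset B\subset\{1,\dots,n\}$, let $u_A$ denote $u$ with its coordinates outside $A$ replaced by zero. Define $T=T^{A,B}:\mathbf R^n\to\mathbf R^n$ by

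$$T_i(u)=f_i(u_A)\quad(i\in B),\qquad T_i(u)=u_i\quad(i\notin B).$$

Suppose $z$ is a degenerate solution for $f-q$. Take $A=\{i:z_i>0\}$ and $B=\{i:f_i(z)=q_i\}$. Put $u_i=z_i$ for $i\in B$ and $u_i=q_i$ otherwise. Then $u_A=z$ and $T(u)=q$.

If (i) fails, there is a $j\in B\setminus A$, and $T$ does not depend on $u_j$. If (i) holds, then $B=A$ and $\det DT(u)=\Delta_{f-q}(z)=0$. In both cases $q$ is a critical value of one of the finitely many maps $T^{A,B}$. By Lemma 2.2, such $q$ form a set of measure zero. Thus each $N_k$ is dense, and $\bigcap_{k\ge1}N_k$ is residual. ∎

## 3

We turn to the number of solutions. The following condition is due to Karamardian [5].

**(K)** For some compact $C\subset\mathbf R^n_+$, every $x\in\mathbf R^n_+\setminus C$ admits a $y\in C$ with $\langle y-x,f(x)\rangle<0$.

We first use (K) to fix the signs of the map on the far faces of a cube.

**Lemma 3.1.** *Let $f$ be $C^1$ and satisfy* (K). *Choose $R>1$ with $C\subset[0,R-1)^n$, and put $Q=[0,R]^n$. There is a $C^1$ map $g:\mathbf R^n\to\mathbf R^n$ such that*

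(a) *$g=f$ in a neighborhood of $C$;*

(b) *$g_i(x)\ge1$ whenever $x\in Q$ and $x_i=R$;*

(c) *$f$ and $g$ have the same solutions, all lying in $C$.*

**Proof.** Put

$$g_i(x)=f_i(x)+M\big(\max\{0,\,x_i-R+1\}\big)^2,$$

where $M\ge1+|f_i(x)|$ for all $i$ and all $x\in Q$. Then (a) and (b) hold.

For $y\in C$, the added term is non-zero only if $x_i>R-1>y_i$. Hence $\langle y-x,g(x)\rangle\le\langle y-x,f(x)\rangle$, and $g$ satisfies (K) with the same $C$. A solution $x$ for $g$ has $\langle y-x,g(x)\rangle=\langle y,g(x)\rangle\ge0$ for all $y\ge0$, so it lies in $C$. The same is true for $f$, and (c) follows from (a). ∎

The next lemma is the only global step of the argument.

**Lemma 3.2.** *Let $Q=[0,R]^n$ and let $G:\mathbf R^n\to\mathbf R^n$ be $C^1$. Suppose that, for each $i$, $G_i=0$ on the face $x_i=0$ of $Q$ and $G_i=1$ on the face $x_i=R$. Then*

$$\int_Q\det DG\,dx=1.$$

**Proof.** For $n=1$ this is the fundamental theorem of calculus. Let $n>1$, and let

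$$c_j=\sum_{\sigma:\ \sigma(1)=j}\operatorname{sgn}\sigma\prod_{i=2}^n\partial_{\sigma(i)}G_i$$

be the cofactors of the first row of $DG$, the sum being over permutations. For any $C^2$ map $G$ we have Piola's identity

$$\sum_j\partial_jc_j=\sum_{k=2}^n\sum_\sigma\operatorname{sgn}\sigma\;\big(\partial_{\sigma(1)}\partial_{\sigma(k)}G_k\big)\prod_{i\ne1,k}\partial_{\sigma(i)}G_i=0,$$

because exchanging $\sigma(1)$ and $\sigma(k)$ reverses the sign of a term. Hence $\det DG=\sum_j(\partial_jG_1)c_j=\sum_j\partial_j(G_1c_j)$. Integrating the $j$th term first in $x_j$ gives

$$\int_Q\det DG=\sum_{j=1}^n\left(\int_{Q\cap\{x_j=R\}}G_1c_j-\int_{Q\cap\{x_j=0\}}G_1c_j\right). \tag{3}$$

No boundary condition has been used so far, and (3) involves only first derivatives. The mollifications of a $C^1$ map are smooth and converge to it, with their first derivatives, uniformly on $Q$. So (3) holds for every $C^1$ map.

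Now impose the boundary conditions. If $j>1$, each term of $c_j$ contains a factor $\partial_lG_j$ with $l\ne j$. This factor vanishes on the faces $x_j=0$ and $x_j=R$, since $G_j$ is constant on each of them. On the face $x_1=0$ we have $G_1=0$. Only the face $x_1=R$ remains in (3). There $G_1c_1=c_1$ is the Jacobian determinant of

$$(x_2,\dots,x_n)\mapsto(G_2,\dots,G_n)(R,x_2,\dots,x_n).$$

This map satisfies the hypothesis in dimension $n-1$, and induction completes the proof. ∎

We shall use the ordinary change of variables formula [14, Chapter 3]: if $H:V\to P$ is a $C^1$ diffeomorphism of open subsets of $\mathbf R^n$ and $\rho$ is integrable on $P$, then $\int_V(\rho\circ H)\,|\det DH|=\int_P\rho$.

**Theorem 3.3.** *Let $f\in C^1(\mathbf R^n_+,\mathbf R^n)$ satisfy* (K), *and suppose that every solution for $f$ is non-degenerate. Then the solution set $S$ is finite and*

$$\sum_{z\in S}\operatorname{sgn}\Delta_f(z)=1. \tag{4}$$

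*In particular, the number of solutions is odd.*

**Proof.** Take $g$ and $Q$ from Lemma 3.1 and write $H=H_g$. The set $S$ is closed and lies in $C$, and its points are isolated by Lemma 2.1. So $S$ is finite; we do not assume that it is non-empty.

Since $g=f$ near $S$, Lemma 2.1 and the inverse function theorem give disjoint open balls $U_z\subset(-\infty,R)^n$ about the points $z\in S$, each mapped diffeomorphically by $H$ onto a neighborhood of $0$. By (i) we may also require $x+g(x)>0$ on $U_z$. Throughout $U_z$, the sign of $\det DH$ is that of $\Delta_f(z)$.

The compact set

$$E=\{x\in Q:g(x)\ge0\}\setminus\bigcup_{z\in S}U_z$$

contains no solution, so $0\notin H(E)$. Choose $0<\varepsilon\le1$ so small that $P=(0,\varepsilon)^n$ misses $H(E)$ and lies in every $H(U_z)$. Then $H$ maps each $V_z=U_z\cap H^{-1}(P)$ diffeomorphically onto $P$, and

$$Q\cap H^{-1}(P)=\bigcup_{z\in S}V_z. \tag{5}$$

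Indeed, if $x\in Q$ and $H(x)\in P$, then $g(x)>0$ and $x\notin E$, so $x$ lies in some $U_z$. Conversely, if $x\in V_z$, then $x_i$ and $g_i(x)$ have positive product and positive sum. Hence $0<x_i<R$ for all $i$, and $x\in Q$.

Let $a:\mathbf R\to\mathbf R$ be a $C^1$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[\varepsilon,\infty)$. Put

$$G_i(x)=a\big(x_ig_i(x)\big),\qquad \rho(y)=a'(y_1)\cdots a'(y_n).$$

Then $\rho$ vanishes outside $P$, $\int_P\rho=1$, and $\det DG=(\rho\circ H)\det DH$ by the chain rule. On the face $x_i=0$ of $Q$ we have $G_i=0$. On the face $x_i=R$ we have $x_ig_i(x)\ge R>\varepsilon$, so $G_i=1$. By Lemma 3.2, equation (5) and the change of variables $y=H(x)$,

$$1=\int_Q\det DG=\sum_{z\in S}\int_{V_z}(\rho\circ H)\det DH=\sum_{z\in S}\operatorname{sgn}\Delta_f(z)\int_P\rho=\sum_{z\in S}\operatorname{sgn}\Delta_f(z).$$

Each term of the last sum is $\pm1$, so the number of terms is odd. ∎

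Signed counts like (4) are known and are used to prove uniqueness [7, 13]. The application made in [12, Corollary 3.6] also follows.

**Corollary 3.4.** *Let $f\in C^1(\mathbf R^n_+,\mathbf R^n)$ satisfy $\langle f(x)-f(0),x\rangle\ge\alpha\|x\|^2$ for some $\alpha>0$ and all $x\ge0$. If every solution for $f$ is non-degenerate, the number of solutions is odd.*

**Proof.** If $x\ge0$ and $\|x\|>\|f(0)\|/\alpha$, then $\langle x,f(x)\rangle\ge\alpha\|x\|^2-\|f(0)\|\,\|x\|>0$. So (K) holds with $y=0$ and $C=\{x\ge0:\|x\|\le\|f(0)\|/\alpha\}$. ∎

**Remark 3.5.** Theorem 3.3 contains a smooth form of Brouwer's theorem. Let $\varphi$ be a $C^1$ map of $\mathbf R^n_+$ into a compact set $C\subset\mathbf R^n_+$. Then $f(x)=x-\varphi(x)$ satisfies (K) with $y=\varphi(x)$. Every solution is a fixed point of $\varphi$, since it satisfies $0\le\langle\varphi(x)-x,f(x)\rangle=-\|f(x)\|^2$. If there were no solution, non-degeneracy would hold vacuously and the number of solutions would be even. Any proof of the parity theorem must therefore supply, or quote, a global argument of this strength. Here that argument is the integration by parts in Lemma 3.2.
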